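# Rank-Maximal Matchings under Random Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching of applicants to posts is *rank-maximal* if its numbers of edges of rank $1,2,\ldots,r$ are lexicographically as large as possible. Such a matching can be updated in $O(r(m+n))$ time when a vertex or an edge is added or deleted, and a carefully chosen update can change $\Omega(n)$ of its edges. We ask how many edges a *random* update must change. A worst-case host instance with $n$ vertices, $m$ edges and $r$ ranks is fixed, with ties and gaps allowed in the preference lists. We start from a uniformly random set of its edges (or vertices), and each update toggles a uniformly random edge (or vertex).

For edge updates and $r\ge 6$, we construct hosts on which every algorithm makes $\Omega(\min\{(2^rm)^{2/3},m\}/\log^4 m)$ expected changes per update. Thus, with logarithmically many ranks, the $O(r(m+n))$ bound for maintaining the matching explicitly is optimal up to a polylogarithmic factor even on average. For vertex updates and $2\le r\le n$, we prove a lower bound of $\Omega(\sqrt{rn})$ and an upper bound of $O(2^r\sqrt n\log n)$ expected changes. For each fixed $r\ge2$ these agree up to a logarithmic factor.

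## 1 Introduction

We study the allocation of posts to applicants when only the applicants have preferences. An instance is a bipartite graph $G=(\mathcal A\cup\mathcal P,E)$ in which the edge $(a,p)$ has rank $i$ if $p$ is among the $i$th choices of $a$. A rank-maximal matching has as many rank 1 edges as possible, then as many rank 2 edges as possible, and so on. Irving et al. [12] gave an efficient algorithm to compute one.

Nimbhorkar and Rameshwar [14] showed how to restore rank-maximality in $O(r(m+n))$ time after the addition or deletion of a vertex or an edge. They also gave an example in which one new edge changes $\Omega(n)$ edges of the matching. An example of this kind needs a long alternating path to be intact, and it needs the update to occur at the right place. If vertices or edges come and go at random, such a path breaks into short pieces. One may therefore hope that typical updates are much cheaper than the worst case. We show that this hope fails almost completely for edges, and that for vertices and a fixed number of ranks it holds only down to $\sqrt n$ changes.

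**Related work:** Ghosal, Kunysz and Paluch [8] handle the addition of a vertex in $O(\min(rn,n^2)+m)$ time, and can do so with the fewest possible changes. The number of changed edges is called the *recourse*. Conditional lower bounds on the time for adversarial updates are known already for maximum bipartite matching, which is the case $r=1$ [1, 9].

When $r=1$ and vertices arrive on one side only, the amortized recourse is $O(\log^2 n)$ [6]. It is $O(\log n)$ if they arrive in random order and can all be matched [7]. The former bound is tight if an adversary may replace the matching between arrivals [3]. Varma and Yoshida [16] show that exact maximum matching has average sensitivity $\Omega(n)$. They delete one random edge from an intact cycle, so their example does not survive repeated random updates.

The work closest to ours is that of Bernstein and Dudeja [5]. They prove that inserting edges in random order can force a total recourse of $\Omega(n^2/\log n)$ for maximum matching in general, non-bipartite graphs. Our instances have to be bipartite.

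Random update sequences for other dynamic graph problems are studied in [2, 10, 13]. We know of no earlier bounds for rank-maximal matchings under random updates.

### 1.1 Our Contribution

Fix a *host* instance. In the *edge process*, all vertices are present and each edge is initially present independently with probability $1/2$. An update picks a uniformly random edge of the host, deletes it if it is present, and adds it otherwise. The *vertex process* does the same with vertices, and the current instance is the subgraph induced by the present ones. As in [14], the rank of an edge never changes, and an applicant may have any number of posts of a given rank, including none.

Our lower bounds are unconditional. They apply to every algorithm that maintains a rank-maximal matching, even a randomized one that knows all the updates in advance. All hidden constants are absolute.

**Theorem 1.** *For every sufficiently large $m$ and every $r\ge6$, there is a host with at most $m$ edges, at most $m$ vertices and at most $r$ ranks on which each update of the edge process has expected recourse*
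$$\Omega\left(\frac{\min\{(2^rm)^{2/3},\,m\}}{\log^4m}\right).$$

An algorithm that stores the matching explicitly needs time at least proportional to its recourse. For $r=\lceil\frac12\log_2m\rceil$ it therefore needs expected time $\Omega(m/\log^4m)$ per update on these hosts. The worst-case bound of [14] on the same hosts is $O(m\log m)$.

**Theorem 2.** *For every sufficiently large $n$ and every $2\le r\le n$, there is a host with at most $n$ vertices and at most $r$ ranks on which each update of the vertex process has expected recourse $\Omega(\sqrt{rn})$.*

With linearly many ranks, a random vertex update can thus force as many changes as the worst one, up to a constant factor. For fixed $r$, the exponent of $n$ in Theorem 2 is the right one.

**Theorem 3.** *Consider an online algorithm that always moves to a rank-maximal matching closest to its current one. On every host with $n$ vertices and $r$ ranks, its expected recourse in each update of the vertex process is $O(2^r\sqrt n\log n)$.*

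An edge update can be simulated by two vertex updates [14], so in the worst case it is no harder. On average it can be polynomially harder. On the host of Theorem 1 with six ranks, a random edge update costs $m^{2/3-o(1)}$ changes, whereas a random vertex update costs $O(\sqrt m\log m)$.

### 1.2 Organization of the paper

Section 2 gives the definitions and the known facts that we use. Section 3 outlines the proofs, and Section 4 contains the constructions and their analysis. Section 5 lists what remains open. Two routine arguments appear in the Appendix.

## 2 Preliminaries

**Rank-maximal matchings:** The *signature* $\rho(M)\in\mathbb Z^r$ of a matching $M$ lists its number of edges of each rank. We write $e_i$ for the $i$th unit vector and $\preceq$ for the lexicographic order, which is compatible with addition. A matching is *rank-maximal* if its signature is maximum. In that case its edges of rank at most $i$ form a rank-maximal matching of the instance restricted to those ranks.

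**Definition 1 (Forced recourse).** For instances $H$ and $H'$, let $\delta(H,H')$ be the minimum of $|M\oplus M'|$ over all rank-maximal matchings $M$ of $H$ and $M'$ of $H'$.

In both processes the set of present elements is uniformly distributed at every step, and the next update is independent of it. For the lower bounds it therefore suffices to bound $\mathbb E\,\delta(H,H')$, where $H$ is uniformly random and $H'$ results from one random update.

**Matroids:** In a bipartite graph, call a set of posts *independent* if some maximum matching leaves all of them unmatched. These sets form a matroid, the dual of a transversal matroid.

**Superconcentrators:** We use the following known result.

**Lemma 1 (see [15]).** *For every $\mu$ there is an acyclic digraph with $O(\mu)$ nodes and arcs, including $\mu$ inputs of in-degree zero and $\mu$ outputs of out-degree zero, with the following property. For every $\tau\le\mu$, any $\tau$ inputs can be joined to any $\tau$ outputs, in some order, by $\tau$ vertex-disjoint paths.*

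## 3 An overview of the proofs

**Edge updates.** We make the state of one long path depend on the parity of the number of absent edges in a large group. An absent edge releases one applicant and one post. The ranks direct the released applicants, and separately the released posts, to a fixed sequence of positions. There they cancel in pairs, and a leftover applicant and post can be matched only through the long path.

With $r$ ranks we get $2^{r-5}$ positions, which may be far fewer than the typical fluctuation of the count. We therefore let many groups share one path, and choose their size so that with constant probability exactly one group has a leftover.

The oscillating path is in the spirit of Zadeh's networks [17], and the role of base 2 in lexicographic matching appears in [4]. To make the construction survive random edge deletions we use dense pieces of logarithmic size, an idea also used in [5].

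**Vertex updates.** Dense pieces no longer protect a thin path, since every missing vertex unbalances it. We use corridors of length $L$ and width $\Theta(L)$, which are wide enough to absorb the imbalance. A similar layered shape is used for load balancing in [6]. The ranks make $\Theta(r)$ corridors serve a common queue of applicants. One update shifts the queue by one place, and this forces changes along a constant fraction of the corridors in expectation.

**The upper bound.** We imagine performing a random batch of updates at once. This yields many disjoint alternating paths, so few of them can be long, as in [7, 11]. The difficulty is that a path that is right for the batch may be wrong for a single update. We bound the probability of this using monotonicity and the fact, from [14, Lemma 2], that a vertex update changes each prefix sum of the signature by at most one, in a known direction.

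## 4 The Bounds

### 4.1 Addition and deletion of a random edge

**Description of the instance:** Let $r\ge6$ and $K=2^{r-5}$. Let $\mu\ge K^2$ be even, let $q=\lfloor\sqrt\mu/K\rfloor$, and let $N$ be a positive integer. We first build a *skeleton*, in which only certain edges, called *switches*, can be absent.

For a set $I=\{i_1<\cdots<i_\ell\}\subseteq\{4,\ldots,r-1\}$ of odd size, put
$$\gamma(I)=e_{i_1}-e_{i_2}+\cdots+e_{i_\ell}.$$
There are $K$ such sets and their vectors are distinct. Number them so that
$$0\prec\gamma(I_1)\prec\cdots\prec\gamma(I_K)\prec e_3.$$

A *selector* is built from the digraph of Lemma 1. Each input becomes an applicant and each output becomes a post. Every other node becomes an *inner* applicant and an *inner* post, joined by an edge. An arc $(u,v)$ becomes an edge between the applicant of $u$ and the post of $v$. All these edges have rank 2. The outputs are of three kinds.

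- There are $\mu/2$ *plain* outputs, which get no further edges.
- There are $K$ *counting* outputs $o_1,\ldots,o_K$. We attach to $o_g$ a new path whose edges, starting from $o_g$, have the ranks in $I_g$ in increasing order. Its far end is an applicant $x_g$, called a *tip*.
- The remaining $\mu/2-K$ outputs each get a pendant edge of rank 3.

A *block* consists of a selector and a mirror copy of it, in which applicants and posts are interchanged. The tips of the copy are posts $y_1,\ldots,y_K$. Each input is joined to its mirror image by an edge of rank 1. These $\mu$ edges are the switches of the block.

The skeleton consists of $q$ disjoint blocks and one *wire*. The wire is a path $z_1,\ldots,z_{2N}$ of rank $r$ edges, where $z_1$ is a post. Finally, in every block and for every odd $g<K$, we add the rank $r$ edges
$$x_gy_{g+1},\qquad x_{g+1}y_g,\qquad x_gz_1,\qquad z_{2N}y_g.$$

To obtain the host, replace each skeleton edge $(a,p)$ other than a switch by a *link*. A link has a set $A'$ of $b$ new applicants and a set $P'$ of $b$ new posts. It contains all the edges between $A'\cup\{a\}$ and $P'\cup\{p\}$ except $(a,p)$, and they have the rank of $(a,p)$.

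**Analysis of the instance:** For a block with $\tau$ absent switches, put
$$s=\min\{K,\max\{0,\tau-\mu/2\}\}.$$
Call the block *odd* if $s$ is odd.

**Lemma 2.** *In every rank-maximal matching of the skeleton, the tips of a block that are not covered by edges of rank less than $r$ are exactly $x_1,\ldots,x_s$ and $y_1,\ldots,y_s$.*

*Proof.* The switches are pairwise disjoint and are the only rank 1 edges, so all present switches are used. This leaves $\tau$ inputs available in each selector of the block. By symmetry we consider the original selector.

For any $\tau$ outputs, some matching of rank 2 edges covers exactly these outputs, the available inputs and all inner vertices. To obtain it, take the edges of the paths in Lemma 1, together with the edge of each inner node that lies on none of the paths. This matching covers every available applicant that has a rank 2 edge. Hence every maximum matching of rank 2 edges does so too, and therefore uses at least $\tau$ outputs.

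The edges of ranks $3,\ldots,r-1$ form disjoint paths attached to the outputs. Consider the path at $o_g$, of length $\ell$. Its ranks are increasing. If no rank 2 edge uses $o_g$, its unique best matching consists of its edges number $1,3,\ldots,\ell$, and covers $x_g$. Otherwise it consists of its edges number $2,4,\ldots,\ell-1$, and does not cover $x_g$.

Thus using $o_g$ lowers the signature by $\gamma(I_g)$. Using a plain output costs nothing, and using any remaining output costs $e_3$. At least $\tau$ outputs must be used, and any $\tau$ can be. So a rank-maximal matching uses exactly $\max\{0,\tau-\mu/2\}$ outputs that are not plain, and chooses the cheapest ones. The counting outputs among them are $o_1,\ldots,o_s$. ∎

**Lemma 3.** *Consider two settings of the switches, one with no odd block and one with exactly one. Any two rank-maximal matchings of the corresponding skeletons differ in all $2N-1$ edges of the wire.*

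*Proof.* The rank $r$ edges of a rank-maximal matching form a maximum matching in the graph of rank $r$ edges on the wire and the uncovered tips. In this graph, for each block and each odd $g<s$, the vertices $x_{g+1}$ and $y_{g+1}$ have degree one. Their neighbours are $y_g$ and $x_g$. Remove all such groups of four vertices.

If no block is odd, only the wire remains. If one block is odd, the path $x_s,z_1,\ldots,z_{2N},y_s$ remains. In both cases the graph has a unique perfect matching. It uses $z_1z_2,z_3z_4,\ldots$ in the first case and $z_2z_3,z_4z_5,\ldots$ in the second. ∎

Call a link *sound* if its present edges contain a perfect matching of $A'\cup P'$ and also one of $A'\cup P'\cup\{a,p\}$. The following lemma is proved in Appendix A.

**Lemma 4.** *A link is sound with probability $1-2^{-\Omega(b)}$. If all links are sound, then toggling a switch forces at least as much recourse in the host as in the skeleton.*

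*Proof of Theorem 1.* Choose $b=\Theta(\log m)$ so that a link fails to be sound with probability at most $1/(2m)$. Let $N=\lfloor\eta m/\log^2m\rfloor$ for a small absolute constant $\eta>0$. If $2^{r-5}>\sqrt N$, use fewer ranks, namely the largest number for which $K\le\sqrt N$. In terms of the given $r$, we then have $K=\Theta(\min\{2^r,\sqrt N\})$.

Let $\mu$ be the least even integer that is at least $(KN)^{2/3}$. Then $\mu\ge K^2$ and $q\mu=O(N)$. The paths at the counting outputs of a selector have $O(K\log K)=O(\mu)$ edges in total. So the skeleton has $O(N)$ vertices and edges, and the host has $O(Nb^2)$. This is at most $m$ when $\eta$ is small enough.

The number $\tau$ of a block is binomial with parameters $\mu$ and $1/2$. By Stirling's formula there is an absolute constant $c>0$ such that
$$c/\sqrt\mu\le\Pr[\tau=\mu/2+j]\le1/\sqrt\mu\qquad\text{for integers }0\le j\le\sqrt\mu.$$
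A block is odd exactly when $\tau-\mu/2\in\{1,3,\ldots,K-1\}$. The probability $\pi$ of this event therefore satisfies $c/4\le q\pi\le1/2$. Hence exactly one block is odd with probability at least $q\pi(1-q\pi)\ge c/8$. Independently of this, all links are sound with probability at least $1/2$.

Suppose both events occur. With probability at least $\mu/m$, the update toggles a switch of the odd block, after which no block is odd. Lemmas 3 and 4 give
$$\mathbb E\,\delta\ge\frac c{16}\cdot\frac\mu m\,(2N-1)=\Omega\left(\frac{\mu}{\log^2m}\right).$$
Finally, $\mu=\Omega(\min\{(2^rN)^{2/3},N\})=\Omega(\min\{(2^rm)^{2/3},m\}/\log^2m)$. ∎

### 4.2 Addition and deletion of a random vertex

**Description of the instance:** Let $k$ and $L$ be positive integers and let $w=100L$. A *corridor* has layers $V_0,\ldots,V_{2L}$. The even layers consist of posts and the odd layers of applicants. The *left end* $V_0$ and the *right end* $V_{2L}$ have $8w$ vertices each, and the other layers have $12w$ each. Consecutive layers are completely joined by rank 1 edges.

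The host has $k$ disjoint corridors and $40k$ *cohorts*, each consisting of $w$ further applicants. Both are numbered from 1. Every cohort has a favourite side, left or right, which we choose later. An applicant of cohort $i$ is adjacent to all end posts of every corridor. In corridor $j$, these edges have rank $2(i+j)-2$ at the favourite end and rank $2(i+j)-1$ at the other end.

The host has fewer than $82k$ ranks and $k(24L+44)w\le6800kL^2$ vertices.

**Analysis of the instance:** Consider the graph of rank 1 edges on the present vertices of a corridor. The *capacity* of the corridor is the size of a largest independent set of end posts, in the sense of Section 2.

Let $n_i$ be the number of present vertices in $V_i$. Put $s_0=n_0$ and $s_i=n_i-s_{i-1}$. The mean of $s_i$ is $4w$ for even $i<2L$, and it is $2w$ for odd $i$ and for $i=2L$. Call the corridor *good* if every $s_i$ is within $w$ of its mean.

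The numbers $(-1)^i(s_i-\mathbb Es_i)$ are partial sums of independent centred variables with total variance $(6L+1)w$. By Kolmogorov's inequality, a corridor is good with probability at least $1-7L/w=0.93$.

**Lemma 5.** *A good corridor has capacity $c=s_{2L}\in[w,3w]$. For each integer $0\le\alpha\le c$, it has a maximum matching that leaves $\alpha$ posts unmatched at the left end and $c-\alpha$ at the right end. For $0\le i<2L$, every such matching has exactly*
$$f_i=s_i-(-1)^i\alpha$$
*edges between $V_i$ and $V_{i+1}$.*

*Proof.* The number $c=s_{2L}$ is the excess of present posts over present applicants. The equations
$$\alpha+f_0=n_0,\qquad f_{i-1}+f_i=n_i\quad(0<i<2L),\qquad f_{2L-1}+c-\alpha=n_{2L}$$
have the stated $f_i$ as their unique solution. The solution is nonnegative, because $s_i\ge3w\ge\alpha$ for even $i<2L$ and $s_i\ge w$ for odd $i$. As consecutive layers are completely joined, some matching realizes it.

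This matching covers all applicants. So it is maximum, and every maximum matching leaves exactly $c$ vertices unmatched. Hence the capacity is $c$, and every matching as in the statement satisfies the equations. ∎

Let $c_j$ be the capacity of corridor $j$, whether or not it is good, and let $C_j=c_1+\cdots+c_j$. List the present cohort applicants in a *queue*, in order of their cohorts. Call the queue *long* if it has at least $16wk$ members. Its length has mean $20wk$ and variance $10wk$, so by Chebyshev's inequality it is long with probability at least $0.99$. Note that $C_k\le16wk$ always holds.

**Lemma 6.** *Let the queue be long and let $M$ be rank-maximal. Then $M$ assigns to corridor $j$ as many applicants of each cohort as there are in positions $C_{j-1}+1,\ldots,C_j$ of the queue. If corridor $j$ is good, they are all matched at their favourite ends.*

*Proof.* The rank 1 edges of $M$ form a maximum matching in each corridor. So the posts of corridor $j$ that are held by cohort applicants form an independent set, and there are at most $c_j$ of them.

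We claim that for all $i$ and $j$, either every present applicant of cohort $i$ is matched into corridors $1,\ldots,j$, or corridor $j$ holds $c_j$ applicants of cohorts $1,\ldots,i$.

Suppose neither holds. Let $a$ be a present applicant of cohort $i$ that is not matched into corridors $1,\ldots,j$. Let $U$ be the set of posts of corridor $j$ held by cohorts $1,\ldots,i$. As $|U|<c_j$, there is an end post $p\notin U$ such that $U\cup\{p\}$ is independent. Modify $M$ as follows.

1. Remove the edge at $a$, if any, and all edges from cohorts later than $i$ to corridor $j$.
2. Replace the rank 1 edges of corridor $j$ by a maximum matching that avoids $U\cup\{p\}$.
3. Add $(a,p)$.

Step 1 removes only edges of rank at least $2(i+j)$. Step 2 preserves the signature, and Step 3 adds an edge of rank at most $2(i+j)-1$. This contradicts rank-maximality and proves the claim.

Let $a_i$ be the number of present applicants of cohort $i$, and let $u_{ij}$ be the number of them matched into corridor $j$. The claim gives
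$$u_{ij}=\min\Big\{a_i-\sum_{j'<j}u_{ij'},\ \ c_j-\sum_{i'<i}u_{i'j}\Big\}.$$
This recurrence has a unique solution, and the allocation by positions in the queue satisfies it.

Finally, by Lemma 5 a good corridor can accommodate its $c_j$ applicants with any division between its two ends. If one of them were not at its favourite end, placing all of them at their favourite ends would improve the signature. ∎

*Proof of Theorem 2.* The case $2\le r<164$ needs only one corridor and is treated in Appendix B. For $r\ge164$, put
$$k=\min\{\lfloor r/82\rfloor,\lfloor n/6800\rfloor\},\qquad L=\big\lfloor\sqrt{n/(6800k)}\big\rfloor.$$
For large $n$ we have $k\ge2$, $k=\Theta(r)$ and $L\ge1$. Choose the favourite sides independently and uniformly at random. Neither the capacities nor the queue depend on this choice.

Fix $j_0<j$, and consider the following event: the toggled vertex lies in corridor $j_0$, this corridor is good both before and after the update, corridor $j$ is good, and the queue is long. The first condition has probability at least $1/(3k)$. Given the toggled vertex, the old and the new vertex sets are both uniform. So the other conditions then hold with probability at least $1-3(0.07)-0.01>1/2$.

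On this event, $c_{j_0}$ changes by exactly one and the other capacities do not change. So, for some $C$, corridor $j$ serves positions $C+1,\ldots,C+c_j$ in one instance and positions $C+2,\ldots,C+c_j+1$ in the other. Since $c_j\ge w$, positions $C+1$ and $C+c_j+1$ belong to different cohorts. With probability $1/2$ these cohorts favour different sides.

In that case, by Lemma 6, the number $\alpha$ of cohort applicants at the left end of corridor $j$ changes. The numbers $s_i$ of this corridor do not change. By Lemma 5, all its $2L$ numbers $f_i$ change, whichever rank-maximal matchings are chosen.

The corridors are disjoint, so we may sum over all pairs $j_0<j$:
$$\mathbb E\,\delta\ge\binom k2\cdot\frac1{3k}\cdot\frac12\cdot\frac12\cdot2L=\frac{(k-1)L}{12}=\Omega(\sqrt{rn}).$$
Some fixed choice of the favourite sides attains at least this average. ∎

### 4.3 An upper bound for vertex updates

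Let $V$ be the vertex set of an arbitrary host. We describe the current instance by the set $X$ of *present applicants and absent posts*, and denote it by $G_X$. Inserting a vertex into $X$ means adding an applicant or deleting a post. Let $\sigma(X)$ be the signature of a rank-maximal matching of $G_X$. For $v\notin X$, put
$$\Delta_v(X)=\sigma(X\cup\{v\})-\sigma(X).$$

**Description of the update:** Let $M$ be a rank-maximal matching of $G_X$. Define a digraph $D$ on all applicants, present or not, and the present posts. An edge $(a,p)$ of rank $i$ gives an arc $a\to p$ of *gain* $e_i$ if it is not in $M$, and an arc $p\to a$ of gain $-e_i$ if it is in $M$. Absent applicants have no incoming arcs. Since $M$ is rank-maximal, no cycle of $D$ has positive gain.

A *route* is a simple directed path, possibly of length zero, that ends at an applicant or at an unmatched post. Let $g(Q)$ be the total gain of a route $Q$. If $Q$ starts at $v\notin X$, then $M\oplus Q$ is a matching of $G_{X\cup\{v\}}$, and hence $g(Q)\preceq\Delta_v(X)$.

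A route from $u$ is *optimal* if it has maximum gain among the routes from $u$. Let $d(u)$ be the least length of such a route. Lemma 8(a) below shows that $M$ can be updated along an optimal route when $v$ is inserted into $X$. So the algorithm of Theorem 3 makes at most $d(v)$ changes.

**Analysis of the update:**

**Lemma 7.** *For every $Z\subseteq V\setminus X$ there are vertex-disjoint routes $Q_v$, $v\in Z$, such that $Q_v$ starts at $v$ and*
$$\Delta_v(X)\succeq g(Q_v)\succeq\Delta_v\big((X\cup Z)\setminus\{v\}\big).$$

*Proof.* Let $M^*$ be rank-maximal in $G_{X\cup Z}$. The edges of $M\oplus M^*$ form disjoint directed paths and cycles in $D$. A vertex $v\in Z$ is either an applicant not covered by $M$ or a post not covered by $M^*$, so none of these arcs enters it. Let $Q_v$ be the maximal path among these arcs that starts at $v$. The paths $Q_v$ are disjoint.

If a post on $Q_v$ is covered by $M$, then its edge in $M$ is not in $M^*$, so the path continues along it. Thus $Q_v$ is a route, which gives the first inequality.

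The only vertex of $Z$ on $Q_v$ is $v$. Therefore $M^*\oplus Q_v$ is a matching of $G_{(X\cup Z)\setminus\{v\}}$. Its signature is $\sigma(X\cup Z)-g(Q_v)$, which gives the second inequality. ∎

**Lemma 8.** *Let $v\in V$, and let $X$ range over the subsets of $V\setminus\{v\}$.*

*(a) An optimal route from $v$ has gain $\Delta_v(X)$.*

*(b) $\Delta_v(X)$ does not increase when $X$ grows.*

*(c) $\Delta_v$ takes at most $2^r$ values.*

*Proof.* Lemma 7 gives (a) when $Z=\{v\}$, and gives (b) for general $Z$.

The coordinates of the gain of a route from $v$ sum to $0$ or $1$ if $v$ is an applicant, and to $0$ or $-1$ if $v$ is a post. Apply this and (a) to the host restricted to ranks at most $i$. It follows that the sum of the first $i$ coordinates of $\Delta_v$ has at most two possible values. As this holds for every $i$, we get (c). ∎

Define the *level* of a vertex $u$ of $D$ to be $\lfloor d(u)/2\rfloor$.

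**Lemma 9.** *Let $j\ge0$. Every optimal route from a vertex of level greater than $j$ contains a post of level $j$.*

*Proof.* Removing cycles from a walk in $D$ does not lower its gain. Hence every suffix of an optimal route is optimal, and in particular the last vertex has $d=0$. Let $u\to u'$ be an arc of the route. This arc, followed by a shortest optimal route from $u'$, is a walk with the optimal gain for $u$. Removing its cycles shows that $d(u)\le d(u')+1$.

Thus the first post on the route has $d\ge2j+1$, the last post has $d\le1$, and $d$ drops by at most two between consecutive posts. The levels of the posts start at $j$ or more, end at $0$, and drop by at most one at a time. ∎

*Proof of Theorem 3.* The set $X$ is uniformly random. The matching $M$ may depend on the past in any way, but the next update is independent of $(X,M)$. Let $F_j$ be the expected number of vertices outside $X$ whose level is at least $j$. Put $B=2^{r-1}n^{3/2}$, so that $F_j\le n\le B$.

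Fix $0<\varepsilon\le1$. For the analysis only, let $Z$ contain each vertex of $V\setminus X$ independently with probability $\varepsilon$. For $v\notin X$ put $Y_v=(X\cup Z)\setminus\{v\}$, and call $v$ *steady* if $\Delta_v(Y_v)=\Delta_v(X)$.

*Steady vertices.* If $v\in Z$ is steady, then the route $Q_v$ of Lemma 7 is optimal. These routes are disjoint. By Lemma 9, the number of steady vertices of $Z$ with level greater than $j$ is at most the number of posts of level $j$. These posts are present, so they lie outside $X$.

Given $(X,M)$, whether $v$ is steady is independent of whether $v\in Z$. Hence the expected number of steady vertices of level greater than $j$ is at most $(F_j-F_{j+1})/\varepsilon$.

*Other vertices.* Condition on $v\notin X$. Then $X$ and $Y_v$ are random subsets of $V\setminus\{v\}$ with independent inclusion probabilities $1/2$ and $(1+\varepsilon)/2$ respectively. The relative entropy of the second law with respect to the first is at most $n\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt n$.

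Since $X\subseteq Y_v$, Lemma 8(b) gives, for every $\theta$,
$$\Pr[\Delta_v(X)\succeq\theta\succ\Delta_v(Y_v)]=\Pr[\Delta_v(X)\succeq\theta]-\Pr[\Delta_v(Y_v)\succeq\theta]\le\varepsilon\sqrt n.$$
Summing over the values $\theta$ in Lemma 8(c), the vertex $v$ fails to be steady with conditional probability at most $2^r\varepsilon\sqrt n$. So the expected number of vertices outside $X$ that are not steady is at most $\varepsilon B$.

*Combining the bounds.* For every $j\ge0$ and every $0<\varepsilon\le1$, we have shown that
$$F_{j+1}\le\frac{F_j-F_{j+1}}{\varepsilon}+\varepsilon B.$$
If $F_{j+1}>0$, take $\varepsilon=F_{j+1}/(2B)$. Then $F_j\ge F_{j+1}+F_{j+1}^2/(4B)$, and so
$$\frac1{F_{j+1}}-\frac1{F_j}\ge\frac1{4B+F_{j+1}}\ge\frac1{5B}.$$
It follows that $F_j\le5B/j$ for all $j\ge1$. Therefore
$$\mathbb E\sum_{v\notin X}d(v)\le n+2\sum_{j=1}^nF_j\le n+10B(1+\ln n).$$

Interchanging the roles of applicants and posts replaces $X$ by its complement. So the same bound holds for the updates that remove a vertex from $X$. Each vertex is toggled with probability $1/n$, and hence the expected recourse is at most $2+10\cdot2^r\sqrt n\,(1+\ln n)$. ∎

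## 5 Discussion

We have shown that random updates can force polynomially many changes in a rank-maximal matching with a constant number of ranks. For edge updates, logarithmically many ranks force an almost linear number.

For vertex updates, the dependence on $r$ lies between $\sqrt r$ and $2^r$, and we do not determine it. For edge updates with constant $r$, we have no upper bound that matches the exponent $2/3$. Our constructions use ties and gaps, so the case of strict, contiguous preference lists is also open. Finally, our time bounds come from recourse, and do not apply to algorithms that maintain only the signature.

## Appendix A: Details of the links

*Proof of Lemma 4.* By Hall's theorem, a subgraph of $K_{b,b}$ with no perfect matching has, for some $i$, a set of $i$ applicants and a set of $b+1-i$ posts with no edge between them. In a uniformly random subgraph this has probability at most
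$$\sum_{i=1}^b\binom bi\binom b{b+1-i}2^{-i(b+1-i)}\le2\sum_{1\le i\le(b+1)/2}\big(b^22^{-b/2}\big)^i=2^{-\Omega(b)}.$$
A whole link is a uniformly random subgraph of $K_{b+1,b+1}$ conditioned on one given edge being absent. This conditioning at most doubles the failure probability. The first statement follows.

Now let all links be sound. Let $\kappa$ be the sum of $b\,e_i$ over all links, where $i$ is the rank of the link. By soundness, every matching $M^*$ of the skeleton gives a matching of the current instance with signature $\rho(M^*)+\kappa$.

Conversely, let $M$ be a matching of the current instance. Let $\overline M$ consist of the switches in $M$ and the skeleton edges whose links contain $b+1$ edges of $M$. In such a link both $a$ and $p$ are covered, so $\overline M$ is a matching. Every other link contains at most $b$ edges of $M$, so $\rho(M)\preceq\rho(\overline M)+\kappa$.

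Hence $\overline M$ is rank-maximal whenever $M$ is. As the links are edge-disjoint, $|M\oplus M'|\ge|\overline M\oplus\overline{M'}|$ for any two matchings $M$ and $M'$. This proves the second statement. ∎

## Appendix B: Vertex updates with two ranks

*Proof of Theorem 2 for $2\le r<164$.* Let $L=\lfloor\sqrt{n/6800}\rfloor$ and $w=100L$. The host consists of one corridor and $40w$ extra applicants, each joined to all posts of the left end by rank 2 edges. It has at most $n$ vertices.

With probability at least $1/4$, the toggled vertex lies in $V_L\cup\cdots\cup V_{2L}$. Given this, with probability at least $1/2$ the corridor is good both before and after the update and at least $3w$ extra applicants are present.

On this event, Lemma 5 shows that in either instance a rank-maximal matching has $c=s_{2L}$ edges of rank 2. So $\alpha=c$ and $f_i=s_i-(-1)^ic$. The update changes $c$ by one and leaves $s_0,\ldots,s_{L-1}$ unchanged. Therefore it changes each of $f_0,\ldots,f_{L-1}$, and
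$$\mathbb E\,\delta\ge L/8=\Omega(\sqrt n)=\Omega(\sqrt{rn}).\qquad∎$$
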